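\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Nn}{\mathbb N}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\newcommand{\ind}[1]{1_{\{#1\}}}
\newcommand{\diff}{\,\mathrm d}

\title{Bandwidth sharing networks with surge isolation\\ at every subcritical load}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network can shield its users from a traffic surge by penalizing the class that causes it, but the usual ways of doing so give up part of the stability region. We show that this loss can be avoided. We work in the Markovian flow-level model with a convex capacity set, where a surge is a large initial number of flows and the allocation is a function of the current numbers of flows. For each capacity set we construct one allocation, which uses neither the traffic parameters nor the identity of the surging classes, with the following property. Whenever the loads are positive and interior to the capacity set, each class works off its own initial backlog in linear time and is stochastically bounded afterwards, uniformly in the initial backlogs of all other classes. In particular, a class that starts empty stays stochastically bounded however large the surge is. The construction is an existence proof with very large constants. It leaves capacity unused, and it oscillates as a function of the backlog of the surging class. We prove that both features are already necessary on a tree network with two classes.
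\end{abstract}

\section{Introduction}

A network that carries several classes of traffic is expected to do two things. It should be stable under every load that its links can support, without being told this load beforehand. It should also confine the damage when one class is hit by a flash crowd, so that the congestion of the other classes does not grow with the size of the crowd. This paper asks whether one bandwidth sharing rule can do both.

The standard setting for the question is the flow-level model of \citet{MR}, in which the bandwidth of each class is a function of the current numbers of flows. Each requirement can be met separately. The $\alpha$-fair allocations are stable whenever the load is interior to the capacity set \citep{BM,dV}, and so is Max-Weight scheduling in packet networks \citep{TE}. These rules favor large classes, so that a surge of $K$ flows can create a backlog of order $K$ in a competing class. Generalized processor sharing \citep{PG} isolates every class whose load is below its reserved rate, but the reservations have to be fitted to the loads. Strict priorities protect the favored classes and may make the others unstable \citep{BM}.

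Two lines of work look for a compromise. \citet{FJP}, whose paper is our starting point, give the surging classes a weight of order $1/K$. The other classes then keep a number of flows of order one, while the surging classes follow an averaged differential equation. They call the network robust stable when the surge is absorbed. For work-conserving allocations this happens at every subcritical load. For monotone allocations it is governed by the stability of the corresponding priority system, which on a tree network is a strictly stronger condition. The second line of work concerns heavy-tailed bursts, which spread from queue to queue under Max-Weight \citep{MMT,ST}. The remedy of \citet{JMMT} and \citet{MMT} is to give the bursty and the regular queues different weight functions. This preserves the stability region. It requires knowing which queues are bursty, however, and a protected queue may still grow like a power or a logarithm of the burst.

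There is a simple reason to expect that the two requirements conflict. A class whose backlog is of order one is served at a fluctuating rate. The capacity left for a surging class is a concave function of the rates of the others, so these fluctuations typically waste a fixed amount of it. If the load is close enough to the boundary of the capacity set, the surge is then never absorbed. To escape this argument, the protected classes must be served more smoothly when the load is closer to the boundary. But the rule is not given the load and has no memory in which to estimate it. The size of the surge does not reveal the load either.

\subsection*{Contribution:}

Our main result, Theorem~\ref{th:main}, is that the two requirements are nevertheless compatible, for Poisson arrivals and exponential flow sizes. For every capacity set there is one allocation such that, for all traffic parameters with positive loads interior to this set,
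\[
\Pr_x\bigl(X_i(t)>(Ax_i-at)^++y\bigr)\le A\exp(-ay^{1/4}).
\]
Here $X_i(t)$ is the number of class-$i$ flows and $x$ is an arbitrary initial state. The constants $A$ and $a$ depend on the traffic parameters but not on $x$, so the bound does not involve the initial backlogs of the other classes at all. The robust stability region of this allocation is thus the whole interior of the capacity set. We know of no earlier state-dependent allocation with this property on general networks.

The allocation learns about the traffic from the residues of the backlogs modulo suitable integers, and it records the outcome in the size of the smallest backlog. The constants are very large, and we do not propose the rule for implementation. If the parameters are known to lie in a given compact set, a simple rule gives the same bound: serve the smallest class first, with a small peak rate per flow.

We then show that the unusual features of the construction are forced. No allocation that converges as the surging class grows, and in particular no monotone allocation, is robust stable at all loads, unless the capacity left to that class is an affine function of the other rates. On the two-class tree network, no Pareto efficient allocation is robust stable at all loads, and the term $Ax_i$ above cannot be replaced by $x_i$.

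Several tools in the proof are borrowed. Correctors and layered periodic media come from homogenization \citep{BLP}. Deliberately maintained backlogs are the safety stocks of network control \citep{Mag}. Rare exits from selected states appear in the finite-memory tests of \citet{HC}. Serving the shortest queue first was analyzed for one server by \citet{GS}, and drift conditions over state-dependent horizons are treated by \citet{MT}.

Section~\ref{sec:model} describes the model. Section~\ref{sec:main} states and proves the main theorem. Section~\ref{sec:qual} contains the impossibility results and their examples, and Section~\ref{sec:concl} lists what remains open.

\section{Model}\label{sec:model}

\subsection*{Notation}

We write $\Nn=\{0,1,\dots\}$, $e_j$ for the unit vectors of $\R^N$, $\one=(1,\dots,1)$, and
\[
|x|=\sum_j|x_j|,\qquad m(x)=\min_j x_j .
\]
We call $m(x)$ the \emph{level} of the state $x$. Inequalities between vectors hold in every coordinate.

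\subsection{Networks with state-dependent allocations}

There are $N\ge2$ classes. The \emph{capacity set} $\cC\subset\R_+^N$ is compact and convex, has a nonempty interior $\cS$ in $\R^N$, and contains $\eta'$ whenever $0\le\eta'\le\eta\in\cC$. We choose the unit of bandwidth so that $\cC\subset[0,1]^N$. An \emph{allocation} is a map $\phi:\Nn^N\to\cC$ with $\phi_j(x)=0$ when $x_j=0$. The numbers of flows form a Markov process $X$ with transition rates
\[
q(x,x+e_j)=\lambda_j,\qquad q(x,x-e_j)=\mu_j\phi_j(x),
\]
and we denote its generator by $\Omega$. The load of class $j$ is $\rho_j=\lambda_j/\mu_j$. A change of time unit allows us to assume $|\mu|=1$, so the traffic parameters range over
\[
\Theta=\{\theta=(\lambda,\mu):\ \mu>0,\ |\mu|=1,\ \rho\in\cS\}.
\]
On $\Theta$ all arrival rates are positive, and the total jump rate is at most $2$.

For $\eta\in\cC$, let $f_j(\eta)$ be the largest rate that class $j$ can receive when every class $l\neq j$ receives $\eta_l$. The function $f_j$ does not depend on $\eta_j$. It is concave, nonincreasing and upper semicontinuous, and $f_j(\rho)>\rho_j$ on $\cS$.

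Given an order on the classes and demands $d_j\ge0$, the \emph{greedy} rate vector is obtained by going through the classes in this order. Class $j$ receives $\min(d_j,f_j(\eta))$, where $\eta$ consists of the rates already given, completed by zeros. The result belongs to $\cC$.

\subsection{Robust stability}

\begin{definition}\label{def:robust}
An allocation is \emph{robust stable at} $\theta$ if
\begin{enumerate}
\item[(i)] for each class $i$, the laws of $X_i(t)$ under $\Pr_x$, for all $t\ge0$ and all $x$ with $x_i=0$, form a tight family;
\item[(ii)] $\displaystyle\limsup_{t\to\infty}\,\limsup_{|x|\to\infty}\ \E_x|X(|x|t)|/|x|=0$.
\end{enumerate}
\end{definition}

Condition (ii) corresponds to Definition 4.1 of \citet{FJP}. Condition (i) makes precise their requirement that the classes without a surge remain stochastically stable. They allow the allocation to depend on the initial size of the surge and on the set of surging classes. Here the same allocation must serve for all initial states.

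\section{Robust stability at all loads}\label{sec:main}

\begin{theorem}\label{th:main}
For every capacity set $\cC$ there is an allocation $\phi$ with the following property. For every $\theta\in\Theta$ there exist $A<\infty$ and $a>0$ such that, for all classes $i$, all $x\in\Nn^N$ and all $t,y\ge0$,
\begin{equation}\label{eq:main}
\Pr_x\bigl(X_i(t)>(Ax_i-at)^++y\bigr)\le A\exp(-ay^{1/4}).
\end{equation}
Moreover, at every $\theta\in\Theta$, the process $X$ is irreducible and positive recurrent, and $\phi$ is robust stable.
\end{theorem}

The proof is organized around three ideas.
\begin{itemize}
\item Serving the smallest class first, with peak rate $1/L$ per flow, works on any compact set of parameters if $L$ is large (Step 1). The problem is to let the network find a suitable $L$ by itself.
\item A periodic allocation can act as a test of the parameters. It makes all backlogs decrease when $\theta$ passes the test and all backlogs increase when $\theta$ fails it (Steps 2 and 3).
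\item We use increasing values of $L$ at increasing levels, and separate them by tests. The level falls through the tests that $\theta$ passes. A failed test keeps it, nearly all the time, above the region where $L$ might be too small (Steps 4 to 7).
\end{itemize}

\subsection{Proof of Theorem \ref{th:main}}

The letters $C,c,p$ denote positive constants that may change from line to line. They never depend on the initial state. When a compact set of parameters has been specified, they are uniform on that set.

A \emph{run} is a prescribed finite sequence of transitions. Since the total jump rate is at most $2$, a run of bounded length whose rates are bounded below forms the next jumps of $X$, within one time unit, with probability at least $p$. Runs of arrivals are possible under every allocation.

\subsubsection*{Step 1: smallest class first}

For an integer $L\ge1$, let $\phi^L(x)$ be the greedy rate vector with demands $x_j/L$, where the classes are ordered by increasing $x_j$ and ties are broken by index.

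Given $\theta$, put $\gamma=\max\{u:\rho+u\one\in\cC\}$, and define in decreasing order of the loads
\[
\omega_j=\frac{3}{\gamma\min_l\mu_l}\prod_{l:\,\rho_l>\rho_j}(1+\omega_l).
\]
The numbers $1/\gamma$ and $\omega_j$ are bounded on compact subsets of $\Theta$. For $x\in\R^N$ let
\[
V_i(x)=\sum_{J\subset\{1,\dots,N\}}\Bigl(\prod_{j\in J}\omega_j\Bigr)\min_{j\in J\cup\{i\}}x_j .
\]
This function is concave and Lipschitz, and $V_i(x)-x_i$ is nondecreasing in each coordinate. Also $V_i(x+u\one)=V_i(x)+uV_i(\one)$, and
\begin{equation}\label{eq:compare}
x_i\le V_i(x)\le V_i(\one)\,x_i\qquad(x\ge0).
\end{equation}
With $b_j(u)=\min\{1,(u/L-\rho_j)^+/\gamma\}$, define for $x\in\Nn^N$
\[
V_i^L(x)=\sum_{u=1}^{x_i}\ \prod_{j:\,x_j\ge u}\bigl(1+\omega_jb_j(u)\bigr).
\]
Replacing every $b_j$ by $1$ and expanding the product gives $V_i(x)$. Since $b_j(u)=1$ for $u\ge L$, we have $|V_i^L-V_i|\le CL$.

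\begin{lemma}\label{lem:sqf}
Let $\cK\subset\Theta$ be compact. If $L$ is large enough, then under $\phi^L$ we have $\Omega V_i^L(x)\le-3/2$ for all $\theta\in\cK$, all $i$ and all $x$ with $x_i\ge L$.
\end{lemma}

\begin{proof}
Put $\Delta_j^+=V_i^L(x+e_j)-V_i^L(x)$ and $\Delta_j^-=V_i^L(x)-V_i^L(x-e_j)$, with $\Delta_j^-=0$ if $x_j=0$. For $j\ne i$,
\[
\Delta_j^-=\ind{x_j\le x_i}\,\omega_jb_j(x_j)\prod_{l\ne j:\,x_l\ge x_j}\bigl(1+\omega_lb_l(x_j)\bigr).
\]
For $j=i$ the same formula holds with $1+\omega_ib_i(x_i)$ in place of $\omega_jb_j(x_j)$. The increment $\Delta_j^+$ is this expression evaluated at $x+e_j$. Increasing $x_j$ can only reduce the indicator and the index set of the product, and it changes each $b_l$ by at most $1/(\gamma L)$. Hence $0\le\Delta_j^+\le\Delta_j^-+C/L$. The contribution of class $j$ to $\Omega V_i^L(x)$ is therefore at most
\begin{equation}\label{eq:contribution}
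\mu_j\Delta_j^-\bigl(\rho_j-\phi^L_j(x)\bigr)+C/L .
\end{equation}

Let $j$ be the first class in the order with $x_j/L\ge\rho_j+\gamma$. Class $i$ satisfies this inequality, so $j$ exists and does not come after $i$. Since $\rho+\gamma\one\in\cC$, each class $l$ before $j$ receives its whole demand $x_l/L$, and $j$ receives at least $\rho_j+\gamma$. For such an $l$, either $x_l/L>\rho_l$ or $\Delta_l^-=0$. By \eqref{eq:contribution} it contributes at most $C/L$.

Put $\Pi=\prod_{l\ne j:\,x_l\ge x_j}(1+\omega_l)\ge1$. A class $l$ after $j$ has $\Delta_l^+\le\Pi$, so these classes together contribute at most $|\lambda|\Pi\le\Pi$. Finally, $b_l(x_j)=1$ whenever $\rho_l\le\rho_j$. The factors of $\Pi$ with $\rho_l>\rho_j$ are contained in $\omega_j$, and so $\gamma\mu_j\Delta_j^-\ge3\Pi$. Altogether $\Omega V_i^L(x)\le-2\Pi+C/L$.
\end{proof}

\subsubsection*{Step 2: periodic allocations}

A \emph{periodic allocation} is a map $\chi:\Z^N\to\cC$ that is invariant under $P\Z^N$ for some integer $P\ge1$. It defines a process $X$ on all of $\Z^N$, with the same transition rates as before. The process $X\bmod P$ is irreducible because of the arrivals alone, and stationary quantities refer to this finite chain. If $\pi$ is its stationary law, the \emph{velocity} of $\chi$ is the vector $v$ given by
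\[
v_j=\lambda_j-\mu_j\pi(\chi_j).
\]
For fixed $P$, it is jointly continuous in $\theta$ and in the values of $\chi$. Solving the Poisson equation of the finite chain gives a periodic \emph{corrector} $h:\Z^N\to\R^N$, bounded uniformly on compact subsets of $\Theta$, such that
\begin{equation}\label{eq:corrector}
X(t)+h(X(t))-vt\quad\text{is a martingale with bounded jumps.}
\end{equation}

\begin{lemma}\label{lem:periodic}
Fix a periodic allocation, a compact set $\cK\subset\Theta$ and a nonzero linear form $z$ with integer coefficients.
\begin{enumerate}
\item[(a)] If $z(v)>0$ on $\cK$, then $\Pr_x(\inf_tz(X(t))\le z(x)-y)\le Ce^{-cy}$.
\item[(b)] The mean exit time of $z(X)$ from an interval of length $\ell\ge1$ is at most $C\ell^2$.
\item[(c)] The mean exit time of $m(X)$ from an interval of length $\ell\ge1$ is at most $C\ell^5$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $Y(t)=z\bigl(X(t)+h(X(t))\bigr)=Y(0)+z(v)t+M(t)$. In (a), $e^{-cY}$ is a supermartingale for small $c$, and the maximal inequality applies.

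In (b) we may assume $z(v)\ge0$, changing the sign of $z$ if needed. After adding a constant, $0\le Y\le C\ell$ up to and including the exit time $\tau$. Then $Y^2-\langle M\rangle$ is a submartingale up to $\tau$, so $\E\langle M\rangle_\tau\le C\ell^2$. A long enough run of arrivals of a class $j$ with $z(e_j)\ne0$, with no other jump before time $1$, makes $|M(1)|\ge1$. Hence $\E_x\langle M\rangle_1\ge c$ for all $x$. By the Markov property,
$c\,\E\tau\le\E\langle M\rangle_{\lceil\tau\rceil}\le C\ell^2+C$.

In (c), let the interval be $[b,b+\ell)$, with $\ell$ large without loss of generality. Call class $j$ fast if $v_j\ge\ell^{-2}$. By \eqref{eq:corrector} and Chebyshev's inequality, with probability at least $1/2$ all fast classes exceed $b+\ell$ at time $\ell^5$. If the level is then still in the interval, some class $j$ with $v_j<\ell^{-2}$ lies in it. By (b), the further time $\tau$ that $X_j$ needs to leave $[b,b+2\ell)$ has mean at most $C\ell^2$. Optional stopping shows that the mean exit position is at most $b+\ell+C$. So with probability at least $1/4$, $X_j$ exits at the bottom and $\tau\le\ell^5$. From every state, the level thus leaves the interval by time $2\ell^5$ with probability at least $1/8$.
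\end{proof}

Our basic periodic allocations keep some classes almost motionless. For a set $J$ of classes and an integer $W\ge2$, \emph{holding $J$ with period $W$} means using the greedy rate vector, in the order of the indices, with demand $\sin^2(\pi x_j/W)$ for $j\in J$ and demand $0$ for the other classes.

\begin{lemma}\label{lem:hold}
As $W\to\infty$, the stationary rate of each class $j\in J$ converges in probability to $\rho_j$, uniformly on compact subsets of $\Theta$.
\end{lemma}

\begin{proof}
Take sequences $W_n\to\infty$ and $\theta_n\to\theta\in\Theta$, and use induction on $j\in J$. Let $J'$ be the set of classes of $J$ before $j$, and let $\rho'$ agree with $\rho$ on $J'$ and vanish elsewhere. The point $\rho'$ is relatively interior to $\cC\cap\R^{J'}$, so the concave function $f_j$ restricted to this set is continuous at $\rho'$. By the induction hypothesis, the rate of class $j$ differs by $o(1)$ in probability from $d(X_j/W_n)$, where
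\[
d(u)=\min\{\sin^2(\pi u),\,f_j(\rho')\}.
\]
Let $\nu$ be a limit point of the stationary laws of $X_j/W_n$ on $\R/\Z$. For a smooth function $g$ on $\R/\Z$, the stationary drift of $W_ng(x_j/W_n)$ is zero. In the limit this gives $\int g'(\rho_j-d)\diff\nu=0$. Hence the signed measure $(\rho_j-d)\nu$ is a multiple of Lebesgue measure. It is nonnegative near $u=0$ and nonpositive near $u=1/2$, so it vanishes. Thus $d=\rho_j$ holds $\nu$-almost everywhere, which proves the claim for $j$.
\end{proof}

We use two instances of this construction.
\begin{itemize}
\item The allocation $\chi^{i,W}$ holds $\{i\}$ and serves no other class. Its velocity is $\lambda_l$ in each coordinate $l\ne i$. Its $i$th coordinate, denoted by $v_i^W(\theta)$, is positive, because $\lfloor X_i/W\rfloor$ never decreases and each run of $W$ arrivals increases it. By Lemma~\ref{lem:hold}, $v_i^W\to0$ uniformly on compact sets. By a change of time, $v_i^W/\lambda_i$ is a continuous function of $\rho_i$ alone.
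\item Let $\kappa$ be a function on $\cC$ that does not depend on the $i$th coordinate, is continuous on $\cS$, and satisfies $0\le\kappa\le f_i$. The allocation $\chi^{i,W,\kappa}$ holds all classes except $i$, and gives class $i$ the value of $\kappa$ at their rates. Uniformly on compact sets, its velocity converges as $W\to\infty$ to
\begin{equation}\label{eq:kappa}
\mu_i\bigl(\rho_i-\kappa(\rho)\bigr)e_i .
\end{equation}
\end{itemize}

Periodic allocations $\chi^1,\dots,\chi^d$, with velocities $v^u$ and correctors $h^u$, can be combined in layers. Fix an integer linear form $z$ and positive integers $w_1,\dots,w_d,n$. Cut $\Z$, from left to right, into intervals of lengths $w_1n,\dots,w_dn$, repeated periodically. We call these intervals \emph{layers} of types $1,\dots,d$. The \emph{layered allocation} equals $\chi^u(x)$ when $z(x)$ lies in a layer of type $u$. It is again periodic.

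\begin{lemma}\label{lem:layers}
Suppose that $z(v^u)>0$ on a compact set $\cK\subset\Theta$ for every $u$. Suppose also that, under each $\chi^u$, every state has a possible transition that increases $z$. Then, as $n\to\infty$, the velocity of the layered allocation converges uniformly on $\cK$ to the average of the $v^u$ with weights proportional to $w_u/z(v^u)$.
\end{lemma}

\begin{proof}
Call a jump between two layers a crossing. Just after a crossing, $z(X)$ is at a bounded distance from a boundary. With probability at least $p$, a run of jumps that increase $z$ takes it above this boundary by a prescribed large constant. By Lemma~\ref{lem:periodic}(a) and the bound on the jump rate, it then stays in its layer for a time $cn$ with probability at least $1/2$. Each crossing thus has probability at least $p/2$ of being followed by at most one other crossing within time $cn$. The stationary rate of crossings is therefore $O(1/n)$.

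Let $v$ be the velocity of the layered allocation, $u(x)$ the type of the layer of $x$, and $\alpha_u$ the stationary probability of type $u$. The function $x+h^{u(x)}(x)$ differs from $x$ by a periodic function. Its drift is $v^{u(x)}$, up to a constant times the rate of crossings at $x$. Taking stationary means gives
\[
v=\sum_u\alpha_uv^u+O(1/n).
\]
Now let $g_u$ have slope $1$ on the layers of type $u$ and slope $0$ elsewhere. The function $g_u(z(x))+\ind{u(x)=u}z(h^u(x))$ differs from $(w_u/|w|)z(x)$ by a periodic function, and the same argument gives
\[
\alpha_uz(v^u)=(w_u/|w|)\,z(v)+O(1/n).
\]
Since $\sum_u\alpha_u=1$, the lemma follows.
\end{proof}

Apply the lemma to $\chi^{i,W,f_i}$, $i=1,\dots,N$, with equal widths and $z(x)=-\sum_jx_j$. These allocations serve some class in every state, so $z$ can always increase. By \eqref{eq:kappa}, choosing first $W$ and then $n$ large, we obtain on any compact set a periodic allocation whose velocity is as close as we wish to
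\begin{equation}\label{eq:s}
-s(\theta)\one,\qquad\text{where}\quad \frac1{s(\theta)}=\sum_{i=1}^N\frac1{\mu_i(f_i(\rho)-\rho_i)} .
\end{equation}
The function $s$ is continuous on $\Theta$, with values in $(0,1]$.

\subsubsection*{Step 3: testing the parameters}

Let $\cK_\downarrow$ and $\cK_\uparrow$ be compact subsets of $\Theta$, possibly empty. A periodic allocation \emph{separates} the pair $(\cK_\downarrow,\cK_\uparrow)$ if all its rates are positive in all states and its velocity satisfies
\[
v\le-\tfrac12s(\theta)\one\ \text{ on }\cK_\downarrow,\qquad v>0\ \text{ on }\cK_\uparrow .
\]

\begin{lemma}\label{lem:trap}
Let $z(x)=x_j-Rx_i$, where $i\ne j$ and $R\ge2$ is an integer. Let $\chi$ be a periodic allocation with velocity $v^\chi$. Assume that, for some $W$, $\chi_l(x)=0$ whenever $l\ne i$ and $W$ divides $x_l$. If $z(v^\chi)>0$ on $\cK_\downarrow$ and $z(v^\chi)<0$ on $\cK_\uparrow$, then some periodic allocation separates $(\cK_\downarrow,\cK_\uparrow)$.
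\end{lemma}

\begin{proof}
By \eqref{eq:s}, choose $\chi^1$ with $|v^1_l+s|\le s/8$ on $\cK_\downarrow$ for all $l$. Then $z(v^1)>0$ there. Let $\chi^2=\chi^{i,W'}$, with $W'$ so large that $z(v^2)=\lambda_j-Rv_i^{W'}>0$ on $\cK_\downarrow\cup\cK_\uparrow$. Let $\chi^3=\chi$. Layer these three allocations along $z$ with widths $(w,1,1)$, and let $v$ be the resulting velocity.

On $\cK_\downarrow$, Lemma~\ref{lem:layers} applies, since an arrival of class $j$ increases $z$. Fix $w$ large. Then $v\le-\frac34s\one$ on $\cK_\downarrow$ for all large $n$.

Now let $\theta\in\cK_\uparrow$. Call a layer of type 2 together with the following layer of type 3 a slab. The center of the slab consists of the points within distance $R$ of the boundary between the two layers. In both layers the velocity of $z(X)$ points toward the center.

From any state, the mean time to reach a center is $O(n^2)$. Indeed, every layer is left in mean time $O(n^2)$ by Lemma~\ref{lem:periodic}(b). Inside a slab, a bounded run of arrivals of class $j$ or of class $i$ moves $z(X)$ away from the outer edge. Lemma~\ref{lem:periodic}(a) then shows that the center is reached before this edge with probability at least $p$.

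Call a passage from a center to the outside of its slab an escape. Each escape contains a jump after which $z(X)$ moves against its velocity by $n-O(1)$ within one layer. By Lemma~\ref{lem:periodic}(a), escapes occur at a long-run rate $O(e^{-cn})$. The stationary probability of being outside the slabs is hence $O(n^2e^{-cn})$. Also $|z(v)|=O(ne^{-cn})$, because moving to a neighboring center requires an escape.

For $l\ne i$, the integer $\lfloor X_l/W\rfloor$ can decrease only outside the slabs. Runs of $W$ arrivals make it increase at a rate at least $p$, where $p$ does not depend on $n$. Therefore $v_l\ge W(p-o(1))$. It follows that $v_i=(v_j-z(v))/R$ is also positive for large $n$, uniformly on $\cK_\uparrow$.

Finally, fix such an $n$ and take a convex combination of this allocation with a constant vector of $\cS$. By continuity of the velocity, a small enough weight on the constant vector preserves the required inequalities.
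\end{proof}

\begin{lemma}\label{lem:scores}
There are continuous functions $\sigma_1,\sigma_2,\ldots:\Theta\to\R$ such that:
\begin{enumerate}
\item[(a)] for each $\theta$, $\sigma_k(\theta)\ge5$ for all large $k$;
\item[(b)] for each $k\ge0$, the set $\Theta_k=\{\theta:\ \sigma_l(\theta)\ge1\text{ for all }l>k\}$ is compact;
\item[(c)] for $R\in\{2,4\}$, every pair of compact sets $\cK_\downarrow\subset\{\sigma_k>R\}$, $\cK_\uparrow\subset\{\sigma_k<R\}$ is separated by some periodic allocation.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $\delta>0$ and $W\ge2$, put $\kappa_i(\eta)=\min\{f_i(\eta),\min_{l\ne i}\eta_l/\delta\}$, and consider the finite family
\[
\sigma^i(\theta)=\frac{\kappa_i(\rho)-\rho_i}{\delta},\qquad
\sigma^{ij}(\theta)=\frac{\lambda_j}{v_i^W(\theta)}\quad(i\ne j).
\]
On any given compact set, all these functions are at least $5$ if $\delta$ is small and $W$ is large.

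The set on which they are all at least $1$ is compact. Indeed, $\sigma^i\ge1$ gives $\rho+\delta e_i\in\cC$ and $\rho_l\ge\delta^2$ for $l\ne i$. Taken over all $i$, these conditions give $\rho\ge\delta^2\one$ and $\rho+(\delta/N)\one\in\cC$, so $\rho$ lies in a compact subset of $\cS$. There $v_i^W\ge c\lambda_i$, and $\sigma^{ij}\ge1$ gives $\lambda_j\ge c\lambda_i$. The ratios of the $\mu_j=\lambda_j/\rho_j$ are then bounded, and $|\mu|=1$ bounds each $\mu_j$ from below.

Property (c) for $\sigma^{ij}$ is Lemma~\ref{lem:trap} with $\chi=\chi^{i,W}$, since $z(v^\chi)=\lambda_j-Rv_i^W$. For $\sigma^i$, take any $j\ne i$ and $\chi=\chi^{i,W'',\kappa}$ with $\kappa=(\kappa_i-R\delta)^+$. By \eqref{eq:kappa}, as $W''\to\infty$, $z(v^\chi)$ converges uniformly on $\cK_\downarrow\cup\cK_\uparrow$ to $R\mu_i(\kappa(\rho)-\rho_i)$. This limit has the sign of $\sigma^i-R$, so Lemma~\ref{lem:trap} applies for large $W''$.

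Choose such a family for each set of an increasing sequence of compact sets with union $\Theta$, and list the families one after the other.
\end{proof}

\subsubsection*{Step 4: definition of the allocation}

For $k\ge0$, let $L_k$ be given by Lemma~\ref{lem:sqf} for the compact set $\Theta_k$. For $k\ge1$, Lemma~\ref{lem:scores}(c) provides periodic allocations
\begin{align*}
\psi^k&\ \text{ separating }\ \bigl(\Theta_k\cap\{\sigma_k\ge3\},\ \Theta_k\cap\{\sigma_k\le1\}\bigr),\\
\hat\psi^k&\ \text{ separating }\ \bigl(\Theta_k\cap\{\sigma_k\ge5\},\ \Theta_k\cap\{\sigma_k\le3\}\bigr).
\end{align*}
Fix also a vector $\eta^0\in\cS$. The only remaining parameters are large even integers $r_1,r_2,\dots$, to be chosen in Step 6. Put $F_0=0$, $\varepsilon_0=0$ and, for $k\ge1$,
\[
G_k=r_k^{10},\qquad H_k=r_k^{20}-r_k,\qquad F_k=r_k^{20},\qquad\varepsilon_k=r_k^{-6}.
\]
We always require $G_k/2\ge F_{k-1}+L_{k-1}+2$. The allocation of Theorem~\ref{th:main} is
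\begin{equation}\label{eq:phi}
\phi(x)=\begin{cases}
\psi^k(x),&G_k\le m(x)<H_k,\\
\hat\psi^k(x),&H_k\le m(x)<F_k,\\
(1-\varepsilon_k)\,\phi^{L_k}(x-F_k\one)+\varepsilon_k\eta^0,&m(x)=F_k,\\
\phi^{L_k}(x-F_k\one),&F_k<m(x)<G_{k+1}.
\end{cases}
\end{equation}
We call $[G_k,H_k)$ the \emph{thick band}, $[H_k,F_k)$ the \emph{thin band} and $[F_k,G_{k+1})$ the \emph{working zone} of index $k$. A jump of the level from $F_k$ to $F_k-1$ is a \emph{leak}. Leaks occur at rate at most $\varepsilon_k$.

When $\sigma_k(\theta)<1$, the thick band is a barrier that makes visits to the lower levels rare. For parameters near its threshold, however, this band could retain the process for a long time without draining anything. The thin band repels those parameters. It is short enough that the small leak rate makes its own borderline parameters harmless. The next step quantifies these statements.

\subsubsection*{Step 5: time spent at exceptional levels}

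For $k\ge1$ and $\theta\in\Theta_k$, define the set of levels
\[
D_k=\begin{cases}
[0,F_k),&\sigma_k(\theta)<1,\\
[G_k-1,F_k),&1\le\sigma_k(\theta)<3,\\
\{G_k-1,G_k\}\cup[H_k-1,F_k),&3\le\sigma_k(\theta)<5,\\
\{G_k-1,G_k\}\cup[H_k-1,F_k+L_k],&\sigma_k(\theta)\ge5 .
\end{cases}
\]

\begin{lemma}\label{lem:occupation}
There is a constant $C_k$, independent of $r_k,r_{k+1},\dots$, such that if $r_k$ is large enough, then for all $\theta\in\Theta_k$, all $x$ and all $t\ge1$,
\[
\E_x\int_0^t\ind{m(X(u))\in D_k}\diff u\ \le\ \frac{C_kt}{r_k}+
\begin{cases}
C_kr_k^6\,\ind{m(x)>G_k/2},&\sigma_k(\theta)\ge3,\\
\exp(C_kr_k^{10}),&\sigma_k(\theta)<3 .
\end{cases}
\]
\end{lemma}

\begin{proof}
We drop the index $k$. Constants are uniform on $\Theta_k$ and do not depend on $r$. A \emph{sojourn} in a set of levels is a maximal time interval during which $m(X)$ stays in that set. By Lemma~\ref{lem:periodic}(c), sojourns in the thin band and in the thick band have mean durations at most $Cr^5$ and $Cr^{100}$. A sojourn at a single level has mean duration at most $C$, because a run of one arrival per class raises the level.

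Call \emph{descending} the interval $[G/2,G)$, the thick band if $\sigma\ge3$, and the thin band if $\sigma\ge5$. Call \emph{ascending} the thick band if $\sigma\le1$, and the thin band if $\sigma\le3$. We use two facts.
\begin{enumerate}
\item[(F1)] Before leaving a descending interval, the level rises by $y$ with probability at most $Ce^{-cy}$. Before leaving an ascending interval, it falls by $y$ with probability at most $Ce^{-cy}$.
\item[(F2)] From any level of a descending interval, with probability at least $p$, the level moves down and leaves the interval at the bottom without returning to its initial value. The symmetric statement holds for ascending intervals.
\end{enumerate}
In a band, (F1) is Lemma~\ref{lem:periodic}(a) applied to the forms $\pm x_j$. On $[G/2,G)$, the first class $j$ in the greedy order attains the minimum and receives $f_j(0)>\rho_j$. Since $e^{cm}\le e^{cx_j}$ everywhere, with equality at the current state, $e^{cm(X)}$ is a supermartingale there for small $c$. This proves (F1). For (F2), start with a bounded run of departures from a smallest class, or of arrivals to all classes, and then apply (F1).

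Let $b$ be one of the following levels: $G-1$; $G$ or $H-1$ if $\sigma\ge3$; $F-1$ if $\sigma\ge5$. Let $N_b(t)$ count the sojourns at level $b$ that start in $[0,t]$. We claim that
\begin{equation}\label{eq:count}
\E_xN_b(t)\le CQ,\qquad Q=\ind{m(x)>G/2}+te^{-cr}.
\end{equation}
Call such a sojourn successful if the level reaches $G/2$ before the next one. The range $[G/2,b]$ is covered by at most three descending intervals. By (F2), each sojourn is therefore successful with conditional probability at least $p$. Each successful sojourn is preceded by its own ascent from $G/2$ to $G-1$, except possibly the first one when $m(x)>G/2$. There are at most $2t$ jumps in $[0,t]$ on average, so by (F1) the mean number of these ascents is at most $Cte^{-cr}$. This proves \eqref{eq:count}.

\emph{The case $\sigma\ge3$.} By \eqref{eq:count}, the mean time spent at the levels $G-1$, $G$ and $H-1$ is at most $CQ$. A sojourn in the thin band starts at time $0$, with a leak, or at the end of a sojourn at $H-1$. The mean time spent in the thin band is thus at most $Cr^5(Q+\varepsilon t)$. This proves the lemma for $3\le\sigma<5$.

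Suppose that $\sigma\ge5$. From any state with level in $[F,F+L]$, a run of departures from a smallest class produces a leak within one time unit with probability at least $c\varepsilon$. Each leak starts a sojourn at $F-1$. Hence
\[
c\varepsilon\,\E_x\int_0^t\ind{F\le m(X(u))\le F+L}\diff u\le\E_xN_{F-1}(t+1)\le CQ,
\]
which adds $Cr^6Q$ to the bound.

\emph{The case $\sigma<3$.} By (F2), each sojourn in the thin band ends at level $F$ with probability at least $p$. A sojourn in $[G,F)$ therefore consists of at most $C$ sojourns in the two bands on average, and its mean duration is at most $Cr^{100}$. If it starts with a leak, it reaches the thick band with probability at most $Ce^{-cr}$, by (F1). Its mean duration is then at most $Cr^5$.

If $\sigma\ge1$, every other sojourn in $[G,F)$ starts at time $0$ or at the end of a sojourn at $G-1$. The mean time spent in $D$ is at most $Cr^5\varepsilon t+Cr^{100}Q$, which suffices.

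If $\sigma<1$, both bands are ascending. From any level below $F$, observe the next $NG$ jumps and then wait until the level is outside $[G,F)$. This trial has mean duration at most $Cr^{100}$. With probability at least $e^{-CG}$, the jumps consist of $G$ arrivals to each class, after which (F2) gives probability at least $p$ of reaching $F$ during the trial. Repeating the trial shows that the mean time to reach $F$ is at most $\exp(Cr^{10})$. On the other hand, after a leak the level falls below $G$ before returning to $F$ with probability at most $C\exp(-cr^{20})$. This follows from (F1), because there are at most $C$ sojourns in the thick band on average and each starts at its top. The mean time from a leak back to $F$ is thus at most
\[
Cr^5+C\exp(Cr^{10}-cr^{20})\le Cr^5 .
\]
The mean time spent below $F$ is at most $\exp(Cr^{10})+Cr^5\varepsilon t$, as required.
\end{proof}

\subsubsection*{Step 6: a drift inequality for each class}

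Given $\theta\in\Theta$, let $k_0$ be the least $k$ with $\theta\in\Theta_k$. Then $\theta\in\Theta_k$ and $\sigma_k(\theta)\ge1$ for all $k>k_0$. If $k_0\ge1$, then $\sigma_{k_0}(\theta)<1$, so $D_{k_0}$ contains all levels below $F_{k_0}$. Fix a class $i$ and define
\[
U(x)=\begin{cases}
V_i^{L_k}(x-F_k\one)+F_kV_i(\one)&\text{in the working zone of index }k\ge k_0,\\
V_i(x+h^k(x))&\text{in the thick band of index }k>k_0,\text{ if }\sigma_k(\theta)\ge3,\\
V_i(x)&\text{elsewhere,}
\end{cases}
\]
where $h^k$ is the corrector of $\psi^k$.

Enlarge $C_k$, still independently of $r_k,r_{k+1},\dots$, so that the following holds for all $i$ and all $\theta\in\Theta_k$. At the levels in $[G_k,G_{k+1})$ we have $|U-V_i|\le C_k$, and from the levels in $D_k\cup\{F_k\}$ each jump changes $U$ by at most $(C_k-1)/2$. This is possible because these quantities involve only $L_{k-1}$, $L_k$, the bound on $h^k$ and the $\omega_j$. We now choose $r_1,r_2,\dots$ successively, so large that Lemma~\ref{lem:occupation} applies and
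\begin{equation}\label{eq:choice}
C_k^2\le2^{-k-2}\,s(\theta)\,r_k\qquad\text{for all }\theta\in\Theta_k .
\end{equation}
This completes the definition of $\phi$, which depends on $\cC$ only.

From now on $\theta$ is fixed and constants may depend on it. Sums over $k$ range over $k\ge\max(k_0,1)$. Let $y_0$ be the largest value of $F_k+L_k$ over $k=0$ and the finitely many $k$ with $\sigma_k(\theta)<5$. We claim that
\begin{equation}\label{eq:generator}
\Omega U(x)\le-\frac s2+\sum_kC_k\ind{m(x)\in D_k}+C\ind{x_i<y_0}.
\end{equation}
If $m(x)\in D_k$, this follows from the choice of $C_k$. If $x_i<y_0$, only finitely many levels are involved and $\Omega U$ is bounded. Otherwise there are two possibilities.

The level may lie in $[F_k,G_{k+1}-2]$ for some $k\ge k_0$. Then $x_i\ge F_k+L_k$, by the definitions of $D_k$ and $y_0$. All jumps other than leaks stay in the working zone. Lemma~\ref{lem:sqf} gives the drift bound $-3/2$, and the perturbation at level $F_k$, $k\ge1$, adds at most $C_k\varepsilon_k\le1/2$. Hence $\Omega U(x)\le-1$.

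Or the level lies in $[G_k+1,H_k-2]$ for some $k>k_0$ with $\sigma_k(\theta)\ge3$. Then all jumps stay in the thick band. Let $\xi$ be a supergradient of the concave function $V_i$ at $x+h^k(x)$. We have $\xi\ge e_i$, because $V_i(x)-x_i$ is nondecreasing. If $v$ is the velocity of $\psi^k$, concavity and \eqref{eq:corrector} give $\Omega U(x)\le\xi\cdot v\le-s/2$. This proves \eqref{eq:generator}.

Integrate \eqref{eq:generator} and apply Lemma~\ref{lem:occupation}. By \eqref{eq:choice},
\[
\sum_k\frac{C_k^2}{r_k}\le\frac s4,\qquad
\sum_{k:\,G_k<2m(x)}C_k^2r_k^6\le(2m(x))^{7/10},\qquad
|U(x)-V_i(x)|\le C+m(x)^{1/10}.
\]
The finitely many $k$ with $\sigma_k(\theta)<3$ contribute an additional constant. Since $m(x)\le x_i$ and $\E_xX_i(t)\le x_i+t$, we obtain for $t\ge1$ and $x_i>y_0$
\[
\E_xV_i(X(t))\le V_i(x)-\frac{st}4+Cx_i^{7/10}+C(x_i+t)^{1/10}+\frac{Ct^2}{x_i-y_0}.
\]
The last term accounts for the time during which $X_i<y_0$, by Markov's inequality for the number of jumps. Take $t=T_x:=V_i(x)^{3/4}$. By \eqref{eq:compare}, the three error terms are $o(T_x)$ as $V_i(x)\to\infty$. With $a=s/16$, there is thus $V_0\ge1$ such that
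\begin{equation}\label{eq:drift}
\E_xV_i(X(T_x))\le V_i(x)-2aT_x\qquad\text{whenever }V_i(x)\ge V_0 .
\end{equation}

\subsubsection*{Step 7: from the drift to the tail bound}

Write $V=V_i$. For $V(x)\ge V_0$, put $\Delta=V(X(T_x))-V(x)+aT_x$. Then $\E_x\Delta/T_x\le-a$. Since $V$ is Lipschitz and the jump rate is bounded, $|\Delta|/T_x$ has exponential moments bounded uniformly in $x$. So there is $\beta>0$ such that $\E_xe^{b\Delta/T_x}\le1$ for $0\le b\le\beta$. Let $g(u)=\exp(\beta u^{1/4})$. For $u\ge V(x)$, concavity of $u^{1/4}$ gives
\[
\E_xg(u+\Delta)\le g(u)\,\E_x\exp\bigl(\tfrac14\beta u^{-3/4}\Delta\bigr)\le g(u).
\]
Define $\tau_0=0$ and $\tau_{n+1}=\tau_n+T_{X(\tau_n)}$. Then $g(V(X(\tau_n))+a\tau_n)$ is a supermartingale until $V(X(\tau_n))<V_0$. Since $\tau_{n+1}$ is known at time $\tau_n$, we may also stop it at the first $n$ with $\tau_{n+1}>t$. The incomplete step from $\tau_n$ to $t$ costs at most a constant factor, by the same exponential moment bound. If $E_t$ is the event that $V(X)\ge V_0$ throughout $[0,t]$, we conclude that
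\begin{equation}\label{eq:killed}
\E_x\bigl[g(V(X(t))+at);\,E_t\bigr]\le Cg(V(x)).
\end{equation}
By Markov's inequality,
\[
\Pr_x\bigl(V(X(t))>(2V(x)-at)^++y,\ E_t\bigr)\le\frac{Cg(V(x))}{g(2V(x)+y)}\le Ce^{-cy^{1/4}}.
\]
On the complement of $E_t$, decompose according to the last jump out of $\{V<V_0\}$ before $t$. Such jumps occur at rate at most $2$ and land in $\{V\le V_0+C\}$. For $y\ge V_0$, \eqref{eq:killed} gives
\[
\Pr_x\bigl(V(X(t))>y,\ E_t^c\bigr)\le\int_0^t\frac{C\diff u}{g(y+au)}\le Ce^{-cy^{1/4}}.
\]
Together with \eqref{eq:compare}, these bounds prove \eqref{eq:main}, after decreasing $a$ if necessary.

The allocation \eqref{eq:phi} serves some class in every nonzero state, so $X$ is irreducible. By \eqref{eq:main}, the laws of $X(t)$ under $\Pr_0$ are tight, so $X$ is positive recurrent. Condition (i) of Definition~\ref{def:robust} is \eqref{eq:main} with $x_i=0$. Condition (ii) follows from $\E_xX_i(t)\le(Ax_i-at)^++C$. The theorem is proved. \qed

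\begin{remark}\label{rem:simple}
Let $\cK\subset\Theta$ be compact and let $L$ be given by Lemma~\ref{lem:sqf}. Under the simple allocation $\phi^L$, that lemma yields \eqref{eq:drift} for $V_i^L$, which also satisfies \eqref{eq:compare}. Step 7 then shows that \eqref{eq:main} holds under $\phi^L$ for every $\theta\in\cK$.
\end{remark}

\section{Qualitative properties of robust stable allocations}\label{sec:qual}

The allocation \eqref{eq:phi} oscillates as a function of large backlogs and leaves capacity unused. The bound \eqref{eq:main} also lets a surging class grow before it drains. We show that none of this can be avoided in general. Throughout this section $\mu$ is fixed, and the allocation may depend on it.

We need two standard facts. First, if $\phi$ is robust stable at $\theta$, then the laws of $X(t)$ under $\Pr_0$ are tight, so $X$ has a stationary law $\pi$. Balancing the probability flux between $\{x_j=n\}$ and $\{x_j=n+1\}$ and summing over $n$ gives $\pi(\phi)=\rho$. Second, let $\Pr$ and $\Pr'$ correspond to arrival rates $\lambda$ and $\lambda'$. Their likelihood ratio on $[0,T]$ is that of the arrival processes. By the Cauchy--Schwarz inequality, every event $E$ determined by time $T$ satisfies
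\begin{equation}\label{eq:change}
\Pr'_x(E)^2\le\Pr_x(E)\exp\Bigl(T\sum_j(\lambda'_j-\lambda_j)^2/\lambda_j\Bigr).
\end{equation}

\subsection{Monotone and convergent allocations}

Say that $\phi$ \emph{converges along class $i$} if, for every $j\ne i$ and all fixed values of the other coordinates, $\phi_j(x)$ has a limit as $x_i\to\infty$. This holds for the monotone allocations of \citet{FJP}, in which $\phi_j$ decreases with $x_i$. It also holds for $\phi^L$.

\begin{proposition}\label{prop:monotone}
If $f_i$ is not affine on $\cS$, then no allocation that converges along class $i$ is robust stable for all $\rho\in\cS$.
\end{proposition}

\begin{proof}
Suppose that $\phi$ is such an allocation. Write $y=(x_j)_{j\ne i}$, let $\psi(y)$ be the vector of limiting rates, and view $f_i$ as a function of the coordinates $j\ne i$. Consider the limiting chain on $\Nn^{N-1}$, with birth rates $\lambda_j$ and death rates $\mu_j\psi_j(y)$. Any two of its states lead by arrivals to a common state. It therefore has at most one closed communicating class $\mathcal E$, which does not depend on $\rho$.

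We use the occupation measure method of \citet{Ku}. Fix $\rho\in\cS$ and $T\ge1$, and start from $Ke_i$. Let $\tau_K$ be the minimum of $KT$ and the first time at which $X_i\le K/2$. Let $\Gamma_K$ be the occupation measure of $(X_j)_{j\ne i}$ on $[0,\tau_K]$, divided by $K$. These random measures are tight by condition (i). Applying the martingale problem to finitely supported functions of $y$ shows that every limit point is invariant for the limiting chain. Its mass is at least $1/2$, because departures occur at rate at most $1$. Hence the limiting chain has a stationary law $\pi^\rho$, and every limit point is a multiple of it. The law $\pi^\rho$ has support $\mathcal E$, does not depend on $\rho_i$, and satisfies $\pi^\rho(\psi_j)=\rho_j$.

Since $\phi_i\le f_i(\phi)$ and $f_i$ is upper semicontinuous,
\[
X_i(\tau_K)/K\ge1+\mu_i\,\Gamma_K(\rho_i-f_i\circ\psi)-o(1)
\]
in probability. If $\rho_i>\pi^\rho(f_i\circ\psi)$, it follows that $\Pr(X_i(KT)>K/2)\to1$ for every $T$, contrary to condition (ii). So $\rho_i\le\pi^\rho(f_i\circ\psi)$. Letting $\rho_i$ increase to $f_i(\rho)$, and using Jensen's inequality for the opposite bound, we find
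\[
\pi^\rho(f_i\circ\psi)=f_i(\rho)\qquad(\rho\in\cS).
\]
Let $\ell\ge f_i$ be an affine function that agrees with $f_i$ at one point $\rho^0\in\cS$. The identity at $\rho^0$ forces $f_i\circ\psi=\ell\circ\psi$ on $\mathcal E$. The identity at any other $\rho$ then gives $f_i(\rho)=\ell(\rho)$, a contradiction.
\end{proof}

\paragraph{Example: tree and linear networks.}
The two-class tree network has capacity set
\begin{equation}\label{eq:tree}
\cC=\{\eta\ge0:\ \eta_1\le c_1,\ \eta_2\le c_2,\ \eta_1+\eta_2\le1\},\qquad c_1,c_2<1<c_1+c_2 .
\end{equation}
Here $f_1(\rho)=\min(c_1,1-\rho_2)$. In the linear network with two unit links, the class that crosses both links has $f_1(\rho)=1-\max(\rho_2,\rho_3)$. Neither function is affine on $\cS$. On these networks every monotone allocation fails to be robust stable at some subcritical load, and so does each of the allocations in Remark~\ref{rem:simple}.

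\subsection{Efficient allocations}

An allocation is \emph{Pareto efficient} if $\phi_j(x)=f_j(\phi(x))$ whenever $x_j>0$.

\begin{proposition}\label{prop:efficient}
On the tree network \eqref{eq:tree}, no Pareto efficient allocation is robust stable for all $\rho\in\cS$.
\end{proposition}

\begin{proof}
Suppose that $\phi$ is one. Put $b=1-c_1<c_2$ and $I_T=\int_0^T(\phi_2(X(u))-b)^+\diff u$. Choose $\rho'\in\cS$ with $\rho'_2>b$. Under this load and from a state with $x_2=0$,
\[
X_2(T)\ge\mu_2\bigl((\rho'_2-b)T-I_T\bigr)+M(T),
\]
where $M$ is a martingale with $\E M(T)^2\le2T$. By condition (i), we can fix $T$ so large that $\Pr'_x(I_T\ge1)\ge1/2$ for all such states.

Now take $\rho_2=b/2$ and $c_1/2\le\rho_1<c_1$. By \eqref{eq:change}, there is $\delta>0$, independent of $\rho_1$, such that $\E_xI_T\ge\delta$ whenever $x_2=0$. Let $\pi$ be a stationary law for this load. Efficiency gives $\phi_2\ge b$ when $x_2>0$, so $\pi(\phi_2)=b/2$ implies $\pi(x_2=0)\ge1/2$. Also $\phi_1\le c_1-(\phi_2-b)^+$. Therefore
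\[
\rho_1=\pi(\phi_1)\le c_1-\E_\pi I_T/T\le c_1-\delta/(2T),
\]
which is false for $\rho_1$ close to $c_1$.
\end{proof}

\subsection{Overshoot of a surging class}

\begin{proposition}\label{prop:overshoot}
Suppose that $\cC$ has an extreme point $\eta>0$ with $\eta_i<f_i(0)$ for some $i$. Let $\phi$ be an allocation for which $X$ has a stationary law for all $\rho\in\cS$. Then, for every $\rho\in\cS$ with $\rho_i>\eta_i$ and every $y\ge0$,
\[
\sup_{x,\,t}\ \Pr_x\bigl(X_i(t)>x_i+y\bigr)=1 .
\]
\end{proposition}

\begin{proof}
Let $\pi_n$ be a stationary law for the load $\rho^n=(1-1/n)\eta\in\cS$, $n\ge2$. Under $\pi_n$, the vector $\phi(X)\in\cC$ has mean $\rho^n$. Since $\eta$ is extreme, it converges in probability to $\eta$. For fixed $T$, there are therefore states $x^n$ such that, starting from $x^n$ under the load $\rho^n$,
\[
\int_0^T|\phi(X(u))-\eta|\diff u\to0\quad\text{in probability.}
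\]
By \eqref{eq:change}, the same holds starting from $x^n$ under the load $\rho$. Under that load,
\[
X_i(T)-x_i^n=\mu_i(\rho_i-\eta_i)T+M(T)+o(1),\qquad\E M(T)^2\le2T .
\]
Let $n\to\infty$ and then $T\to\infty$.
\end{proof}

\paragraph{Example: the tree network.}
For \eqref{eq:tree}, take $\eta=(c_1,1-c_1)$ and $i=2$. No allocation satisfies \eqref{eq:main} at all loads with $x_i$ in place of $Ax_i$.

\section{Conclusions}\label{sec:concl}

In the Markovian flow-level model, one state-dependent allocation can be stable at every positive subcritical load and bound each class independently of the surges of the others. The loss of stability region observed under priority scaling is thus not an intrinsic price of protection. On the tree network it is, however, unavoidable among monotone allocations and among Pareto efficient ones.

The theorem treats surges given by the initial state. It says nothing about arrival rates that remain outside the capacity set, or about general flow size distributions. Its constants are also far from practical. The main quantitative question is how fast the backlog of a protected class must grow as the load approaches the boundary of the capacity set, when the allocation does not know the load.

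\begin{thebibliography}{99}

\bibitem[Bensoussan et al.(1978)]{BLP}
Bensoussan, A., Lions, J.-L. and Papanicolaou, G. (1978).
\emph{Asymptotic Analysis for Periodic Structures}. North-Holland.

\bibitem[Bonald and Massouli\'e(2001)]{BM}
Bonald, T. and Massouli\'e, L. (2001).
Impact of fairness on Internet performance.
\emph{Proc. ACM SIGMETRICS}, 82--91.

\bibitem[de Veciana et al.(2001)]{dV}
de Veciana, G., Lee, T.-J. and Konstantopoulos, T. (2001).
Stability and performance analysis of networks supporting elastic services.
\emph{IEEE/ACM Trans. Netw.} \textbf{9}, 2--14.

\bibitem[Feuillet, Jonckheere and Prabhu(2011)]{FJP}
Feuillet, M., Jonckheere, M. and Prabhu, B. J. (2011).
Bandwidth sharing networks with priority scaling. arXiv:1101.4523.

\bibitem[Guillemin and Simonian(2014)]{GS}
Guillemin, F. and Simonian, A. (2014).
Stationary analysis of the shortest queue first service policy.
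\emph{Queueing Syst.} \textbf{77}, 393--426.

\bibitem[Hellman and Cover(1970)]{HC}
Hellman, M. E. and Cover, T. M. (1970).
Learning with finite memory.
\emph{Ann. Math. Statist.} \textbf{41}, 765--782.

\bibitem[Jagannathan et al.(2010)]{JMMT}
Jagannathan, K., Markakis, M., Modiano, E. and Tsitsiklis, J. N. (2010).
Queue length asymptotics for generalized Max-Weight scheduling in the presence of heavy-tailed traffic. arXiv:1007.4286.

\bibitem[Kurtz(1992)]{Ku}
Kurtz, T. G. (1992).
Averaging for martingale problems and stochastic approximation.
In \emph{Applied Stochastic Analysis}, Lect. Notes Control Inf. Sci. \textbf{177}, 186--209. Springer.

\bibitem[Maglaras(2000)]{Mag}
Maglaras, C. (2000).
Discrete-review policies for scheduling stochastic networks: trajectory tracking and fluid-scale asymptotic optimality.
\emph{Ann. Appl. Probab.} \textbf{10}, 897--929.

\bibitem[Markakis et al.(2011)]{MMT}
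Markakis, M. G., Modiano, E. H. and Tsitsiklis, J. N. (2011).
Max-Weight scheduling in queueing networks with heavy-tailed traffic. arXiv:1108.0370.

\bibitem[Massouli\'e and Roberts(2000)]{MR}
Massouli\'e, L. and Roberts, J. W. (2000).
Bandwidth sharing and admission control for elastic traffic.
\emph{Telecommun. Syst.} \textbf{15}, 185--201.

\bibitem[Meyn and Tweedie(1994)]{MT}
Meyn, S. P. and Tweedie, R. L. (1994).
State-dependent criteria for convergence of Markov chains.
\emph{Ann. Appl. Probab.} \textbf{4}, 149--168.

\bibitem[Parekh and Gallager(1993)]{PG}
Parekh, A. K. and Gallager, R. G. (1993).
A generalized processor sharing approach to flow control in integrated services networks: the single-node case.
\emph{IEEE/ACM Trans. Netw.} \textbf{1}, 344--357.

\bibitem[Sharifnassab and Tsitsiklis(2021)]{ST}
Sharifnassab, A. and Tsitsiklis, J. N. (2021).
Jumping fluid models and delay stability of Max-Weight dynamics under heavy-tailed traffic. arXiv:2111.07420.

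\bibitem[Tassiulas and Ephremides(1992)]{TE}
Tassiulas, L. and Ephremides, A. (1992).
Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks.
\emph{IEEE Trans. Automat. Control} \textbf{37}, 1936--1948.

\end{thebibliography}

\end{document}
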